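\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the bounds on the transport dimension of measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49Q22; Secondary 28A78, 28A80}
\keywords{transport path, ramified optimal transportation, transport
dimension, Hausdorff dimension, Minkowski dimension}

\begin{abstract}
In this article, we give a short, self-contained proof of the theorem of Xia
and Vershynina that compares the transport dimension of a probability measure
with its Hausdorff and Minkowski dimensions. Positive and negative cost
exponents $\alpha$ are handled together. The Hausdorff bound is obtained from
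Markov's inequality, by surrounding each atom of an approximating measure with
a ball whose radius depends only on the mass of the atom. Both Minkowski bounds
are obtained from one estimate on one tree. Moreover, we show by an example
that the maximum with $1$ in the upper bound cannot be dropped.
\end{abstract}

\maketitle

\section{Introduction}

In ramified optimal transportation, carrying a mass $w$ over a distance $\ell$
costs $w^{\alpha}\ell$ for a fixed $\alpha<1$. Heavy loads are cheaper per unit
of mass than light ones, and so efficient networks branch like trees. How small
can $\alpha$ be if a given probability measure $\mu$ on $\mathbb{R}^{m}$ is to
be reached at finite cost? The answer is governed by the comparison between
$\frac{1}{1-\alpha}$ and the dimension of $\mu$.

For $0\leq\alpha<1$, Devillanova and Solimini \cite{DS} bounded the critical
value of $\frac{1}{1-\alpha}$ in terms of Hausdorff and Minkowski dimensions.
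This range of exponents does not detect dimensions below $1$. In \cite{XV}, Xia
and Vershynina admitted negative exponents, defined the transport dimension
$\dim_{T}(\mu)$, and proved as their main result \cite[Theorem 3.5.2]{XV} that
\begin{equation}\label{bounds}
\dim_{H}(\mu)\leq\dim_{T}(\mu)\leq\max\{\dim_{M}(\mu),1\}
\quad\text{and}\quad
\dim_{T}(\mu)\leq\dim_{U}(\mu).
\end{equation}
Here $\dim_{U}$ is a variant of the Minkowski dimension $\dim_{M}$ in which the
mass is required to be evenly spread. Xia \cite{Xia11} then carried the theory
over to geodesic metric spaces.

The purpose of this article is to prove \eqref{bounds} more simply. The main
saving is in the lower bound. The proof in \cite{XV} slices paths with spheres
and derives two estimates, one for each sign of $\alpha$. It then decomposes
$\mu$ into limits of pieces of the approximating atomic measures, a delicate
step because the pieces at different stages need not be compatible. Finally it
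runs two covering arguments, with radii computed from the costs of the limiting
pieces. We instead give an atom of mass $m_{i}$ the radius
\begin{equation*}
r_{i}=\epsilon\,m_{i}^{1-\alpha},
\end{equation*}
whatever the costs may be. Then $\sum_{i}r_{i}^{1/(1-\alpha)}$ equals
$\epsilon^{1/(1-\alpha)}$, simply because the masses add up to $1$, and by
Markov's inequality the balls miss little mass. The balls are fixed before the
paths are, so the estimate passes directly to $\mu$. The slicing, the
decomposition of $\mu$, H\"older's inequality and the distinction of signs in
the covering argument all disappear.

For the upper bounds we keep the tree of cubes of \cite{XV}, which descends from
the dyadic construction in \cite[Proposition 3.1]{Xia03}, and the saving is more
modest. A one-line rule replaces the inductive choice of centers, and one
inequality replaces the separate estimates for $\dim_{M}$ and $\dim_{U}$.

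The plan of trapping most of the mass in a small family of balls is that of
\cite{DS} and \cite{XV}. The comparison of the ramified cost with the linear
cost, behind Lemma \ref{moment}, is also known for $0\leq\alpha\leq1$: see
\cite[Lemma 2.1]{Xia03} and \cite[Lemma 1.13]{Xia26}, and, for a pointwise
version, the lower bound on Santambrogio's landscape function \cite{San},
recalled in \cite[Proposition 2.3]{PP}. What we add is the observation that this
comparison, used with the radii above, gives the whole lower bound for every
$\alpha<1$. General accounts of the subject can be found in the book \cite{BCM}
and the survey \cite{Xia15}.

\textbf{Organization of the paper.} Section 2 sets up transport paths and proves
the one estimate that we need about them. In section 3 we recall the definitions
of the dimensions in \eqref{bounds}, prove the lower and then the upper bounds,
and collect them in Theorem \ref{main}. We end with a measure for which
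$\dim_{M}(\mu)=0$ and $\dim_{T}(\mu)=1$. No result of \cite{XV} is used.

\section{The cost of transport paths for $\alpha\in(-\infty,1)$}

\subsection{Paths between atomic measures}

By an atomic measure we mean a finite sum $\sum_{i}m_{i}\delta_{x_{i}}$ with
$m_{i}>0$ and with distinct $x_{i}\in\mathbb{R}^{m}$.

\begin{definition}
Let $\mathbf{a}$ and $\mathbf{b}$ be atomic measures of the same mass. A
\textbf{transport path} $G\in Path(\mathbf{a},\mathbf{b})$ is a finite directed
graph whose vertices are located in $\mathbb{R}^{m}$. Each edge $e$ is a segment
from a vertex $e^{-}$ to a vertex $e^{+}$ and has a weight $w(e)>0$. Each vertex
$v$ has a supply $a(v)\geq0$ and a demand $b(v)\geq0$, where
$\mathbf{a}=\sum_{v}a(v)\delta_{v}$ and $\mathbf{b}=\sum_{v}b(v)\delta_{v}$, and
\begin{equation}\label{balance}
\sum_{e^{+}=v}w(e)-\sum_{e^{-}=v}w(e)=b(v)-a(v).
\end{equation}
The cost of $G$ is
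\begin{equation*}
\mathbf{M}_{\alpha}(G)=\sum_{e}w(e)^{\alpha}\,|e^{+}-e^{-}|.
\end{equation*}
When $\alpha<0$, the graph is required to have no directed cycle.
\end{definition}

Following \cite[Convention 2.2.3]{XV}, we let several vertices share a location,
so that a route may return to a point without forming a cycle. Nothing below
depends on this freedom: the lower bound allows it, and the paths built for the
upper bounds do not use it.

Multiplying \eqref{balance} by an arbitrary function $\phi$ on the vertices and
summing gives
\begin{equation}\label{parts}
\sum_{e}w(e)\bigl(\phi(e^{+})-\phi(e^{-})\bigr)
=\sum_{v}\phi(v)\bigl(b(v)-a(v)\bigr).
\end{equation}

\subsection{A first moment estimate}

\begin{lemma}\label{moment}
Suppose $\alpha<1$ and $G\in Path(\Lambda\delta_{p},\mathbf{b})$. Then
\begin{equation*}
\int|x-p|\,d\mathbf{b}(x)\leq\Lambda^{1-\alpha}\,\mathbf{M}_{\alpha}(G).
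\end{equation*}
\end{lemma}

\begin{proof}
We may assume that $G$ has no directed cycle. Indeed, cycles occur only if
$\alpha\geq0$, and then subtracting from all edges of a cycle their least weight
removes an edge, preserves \eqref{balance} and does not raise the cost.

Given an edge $e$, let $\phi$ be the indicator function of the set consisting of
$e^{+}$ and all vertices that can be reached from it. No term on the left of
\eqref{parts} is negative, and the term of $e$ is $w(e)$ because there is no
cycle. Hence
\begin{equation}\label{weight}
w(e)\leq\Lambda .
\end{equation}
Now \eqref{parts} with $\phi(v)=|v-p|$ gives
\begin{equation*}
\int|x-p|\,d\mathbf{b}(x)\leq\sum_{e}w(e)\,|e^{+}-e^{-}|
\leq\Lambda^{1-\alpha}\sum_{e}w(e)^{\alpha}\,|e^{+}-e^{-}|.\qedhere
\end{equation*}
\end{proof}

\section{Dimensions of a probability measure}

Throughout this section, $\mu$ is a Borel probability measure on
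$\mathbb{R}^{m}$ and $\inf\emptyset=+\infty$. The definitions are those of
\cite{XV}. Weak convergence $\mathbf{a}_{n}\rightharpoonup\mu$ is tested against
bounded continuous functions. We use its standard consequence that
$\mu(K)\geq\limsup_{n}\mathbf{a}_{n}(K)$ for every closed set $K$.

\subsection{Admissible Cauchy sequences}

\begin{definition}\label{admissible}
A sequence $\{\mathbf{a}_{n}\}$ of atomic probability measures is a
\textbf{$d_{\alpha}$-admissible Cauchy sequence} if, for every $\eta>0$, the
following holds for all large $k$ and all $n>k$. Writing
$\mathbf{a}_{k}=\sum_{i}m_{i}\delta_{x_{i}}$, one can find atomic measures
$\mathbf{b}_{i}$ with disjoint supports and paths
$G_{i}\in Path(m_{i}\delta_{x_{i}},\mathbf{b}_{i})$ such that
\begin{equation*}
\mathbf{a}_{n}=\sum_{i}\mathbf{b}_{i}
\quad\text{and}\quad
\sum_{i}\mathbf{M}_{\alpha}(G_{i})\leq\eta .
\end{equation*}
Let $\mathcal{D}_{\alpha}$ be the set of weak limits of such sequences. The
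\textbf{transport dimension} of $\mu$ is
\begin{equation*}
\dim_{T}(\mu)=\inf\Bigl\{\frac{1}{1-\alpha}:\ \alpha<1,\
\mu\in\mathcal{D}_{\alpha}\Bigr\}.
\end{equation*}
\end{definition}

\begin{remark}
In \cite{XV}, the measure represented by such a sequence is its limit in the
Monge distance, for which the sequence is Cauchy by Lemma \ref{moment}. This
agrees with the weak limit, since the Monge distance is complete on probability
measures with finite first moment, and convergence in it implies weak
convergence \cite[Theorems 6.18 and 6.9]{Villani}.
\end{remark}

\subsection{The Hausdorff dimension}

Let $\mathcal{H}^{s}$ be the $s$-dimensional Hausdorff measure, and let
$\dim_{H}(\mu)$ be the infimum of the Hausdorff dimensions of the Borel sets $A$
with $\mu(A)=1$.

\begin{theorem}\label{lower}
Suppose $\alpha<1$ and $\mu\in\mathcal{D}_{\alpha}$, and put
$s=\frac{1}{1-\alpha}$. Then there is a Borel set $A$ with $\mu(A)=1$ and
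$\mathcal{H}^{s}(A)=0$.
\end{theorem}

\begin{proof}
Let $\mathbf{a}_{n}\rightharpoonup\mu$ be $d_{\alpha}$-admissible. Given
$\epsilon>0$, fix one $k$ for which Definition \ref{admissible} holds with
$\eta=\epsilon^{2}$. Write $\mathbf{a}_{k}=\sum_{i}m_{i}\delta_{x_{i}}$ and set
\begin{equation*}
r_{i}=\epsilon\,m_{i}^{1-\alpha},\qquad
K_{\epsilon}=\bigcup_{i}\bar{B}(x_{i},r_{i}),\qquad\text{so that}\quad
\sum_{i}r_{i}^{s}=\epsilon^{s}.
\end{equation*}
For every $n>k$, Markov's inequality and Lemma \ref{moment} give
\begin{equation*}
\mathbf{a}_{n}(\mathbb{R}^{m}\setminus K_{\epsilon})
\leq\sum_{i}\frac{1}{r_{i}}\int|x-x_{i}|\,d\mathbf{b}_{i}(x)
\leq\frac{1}{\epsilon}\sum_{i}\mathbf{M}_{\alpha}(G_{i})\leq\epsilon .
\end{equation*}
The set $K_{\epsilon}$ is closed and does not depend on $n$, so
$\mu(K_{\epsilon})\geq1-\epsilon$.

Thus, for every $h$, the set $A_{h}=\bigcup_{j\geq h}K_{2^{-j}}$ has full
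measure. It is a union of balls of radii at most $2^{-h}$, and the $s$-th powers
of these radii add up to $\sum_{j\geq h}2^{-js}$, which tends to $0$ as
$h\to\infty$. Hence $A=\bigcap_{h}A_{h}$ satisfies $\mu(A)=1$ and
$\mathcal{H}^{s}(A)=0$.
\end{proof}

\subsection{The Minkowski dimension and even concentration}

\begin{definition}
A \textbf{nested collection} $\mathcal{F}$ is a sequence of finite families
$\mathcal{F}_{1},\mathcal{F}_{2},\dots$, where $\mathcal{F}_{n}$ consists of
$N_{n}$ pairwise disjoint Borel sets, called the cubes of generation $n$, such
that
\begin{enumerate}
\item $C_{1}\sigma^{n}\leq\operatorname{diam}Q\leq C_{2}\sigma^{n}$ for
$Q\in\mathcal{F}_{n}$, with fixed $C_{1},C_{2}>0$ and $\sigma\in(0,1)$;
\item each $Q\in\mathcal{F}_{n+1}$ lies in a cube $\hat{Q}\in\mathcal{F}_{n}$,
its parent, and each cube has at least one child.
\end{enumerate}
Distinct children of the same cube are brothers. When the limit exists, we put
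\begin{equation*}
\dim_{M}(\mathcal{F})=\lim_{n\to\infty}\frac{\log N_{n}}{\log\sigma^{-n}}.
\end{equation*}
\end{definition}

\begin{definition}
The measure $\mu$ is \textbf{concentrated} on $\mathcal{F}$ if the union of
$\mathcal{F}_{n}$ has full measure for every $n$. It is \textbf{evenly
concentrated} on $\mathcal{F}$ if, in addition, there is $\lambda>0$ such that
$\mu(Q)\geq\lambda/N_{n}$ whenever $Q\in\mathcal{F}_{n}$ has a brother. The
infimum of $\dim_{M}(\mathcal{F})$ over the collections on which $\mu$ is
concentrated is denoted by $\dim_{M}(\mu)$, and the infimum over those on which
$\mu$ is evenly concentrated is denoted by $\dim_{U}(\mu)$.
\end{definition}

\begin{theorem}\label{upper}
Suppose $\alpha<1$, and $\mu$ is concentrated on a nested collection
$\mathcal{F}$ with $\dim_{M}(\mathcal{F})<\frac{1}{1-\alpha}$. If $\alpha\geq0$,
or if the concentration is even, then $\mu\in\mathcal{D}_{\alpha}$.
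\end{theorem}

\begin{proof}
Below, $P$ and $Q$ range over the cubes of positive measure. The set $Z$ of
points that belong to a cube of every generation has full measure, so we may
choose a sequence in $Z$ that visits every $Q$. Let $x_{Q}$ be its first term in
$Q$, and set
\begin{equation*}
\mathbf{a}_{n}=\sum_{Q\in\mathcal{F}_{n}}\mu(Q)\,\delta_{x_{Q}}.
\end{equation*}
This is the image of $\mu$ under a map that moves points by at most
$C_{2}\sigma^{n}$, so $\mathbf{a}_{n}\rightharpoonup\mu$.

For each $Q$ of generation $j\geq2$ with $x_{Q}\neq x_{\hat{Q}}$, draw an edge
of weight $\mu(Q)$ from $x_{\hat{Q}}$ to $x_{Q}$, and let $c_{j}$ be the total
cost of these edges. For such a cube, $x_{Q}$ first appears in the sequence
later than $x_{\hat{Q}}$, so the edges form no directed cycle. Also, $Q$ has a
brother, namely the child of $\hat{Q}$ that contains the point
$x_{\hat{Q}}\in Z$.

Let $n>k$ and $P\in\mathcal{F}_{k}$. The mass of a cube is the sum of the masses
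of its children, so by telescoping,
\begin{equation*}
\sum_{j=k+1}^{n}\ \sum_{Q\in\mathcal{F}_{j},\,Q\subseteq P}
\mu(Q)\bigl(\delta_{x_{Q}}-\delta_{x_{\hat{Q}}}\bigr)
=\mathbf{a}_{n}|_{P}-\mu(P)\,\delta_{x_{P}}.
\end{equation*}
This is \eqref{balance}: the edges drawn for these cubes $Q$ form a path from
$\mu(P)\delta_{x_{P}}$ to $\mathbf{a}_{n}|_{P}$. As $P$ varies, the measures
$\mathbf{a}_{n}|_{P}$ partition $\mathbf{a}_{n}$, and the costs of the paths add
up to $c_{k+1}+\dots+c_{n}$. It remains to show that $\sum_{j}c_{j}<\infty$.

Put $t=\lambda/N_{j}$, where $\lambda$ is the constant of even concentration if
$\alpha<0$, and $\lambda=1$ otherwise. The weight $w$ of an edge of generation
$j$ satisfies
\begin{equation*}
w^{\alpha}\leq\max\{w,t\}^{\alpha}\leq t^{\alpha-1}(w+t),
\end{equation*}
the first inequality because $\alpha\geq0$ or $w\geq t$, and the second because
$\alpha<1$. There are at most $N_{j}$ such edges, of total weight at most $1$,
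each of length at most $C_{2}\sigma^{j-1}$. Therefore
\begin{equation*}
c_{j}\leq C_{2}\sigma^{j-1}t^{\alpha-1}(1+\lambda)=C\,\sigma^{j}N_{j}^{1-\alpha}
\end{equation*}
with $C$ independent of $j$. The $j$-th root of the right side tends to
$\sigma^{1-(1-\alpha)\dim_{M}(\mathcal{F})}<1$, so the series converges.
\end{proof}

\subsection{Comparison of the dimensions}

\begin{theorem}[Xia and Vershynina]\label{main}
Every probability measure $\mu$ on $\mathbb{R}^{m}$ satisfies
\begin{equation*}
\dim_{H}(\mu)\leq\dim_{T}(\mu)\leq\max\{\dim_{M}(\mu),1\}
\end{equation*}
and
\begin{equation*}
\dim_{H}(\mu)\leq\dim_{T}(\mu)\leq\dim_{U}(\mu).
\end{equation*}
\end{theorem}

\begin{proof}
By Theorem \ref{lower}, $\dim_{H}(\mu)\leq\frac{1}{1-\alpha}$ for every $\alpha$
with $\mu\in\mathcal{D}_{\alpha}$, which is the lower bound. If
$s>\max\{\dim_{M}(\mu),1\}$ or $s>\dim_{U}(\mu)$, then Theorem \ref{upper}
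applies with $\alpha=1-\frac{1}{s}$ and gives $\dim_{T}(\mu)\leq s$.
\end{proof}

The proof is now complete. The following example shows that the two upper bounds
cannot be replaced by the inequality $\dim_{T}(\mu)\leq\dim_{M}(\mu)$.

\begin{example}
Let $\mu=c\sum_{j\geq1}2^{-j^{2}}\delta_{2^{-j}}$ on $\mathbb{R}$, where $c$
makes the total mass $1$. The dyadic intervals $[l2^{-n},(l+1)2^{-n})$ of
positive measure form a nested collection with $N_{n}=n+1$. So $\dim_{M}(\mu)=0$
and $\dim_{T}(\mu)\leq1$. We claim that $\dim_{T}(\mu)=1$.

Otherwise $\mu\in\mathcal{D}_{-q}$ for some $q>0$. Given $\eta>0$, fix $k$ as in
Definition \ref{admissible}, and let $n>k$. Following edges backwards in the
acyclic graph $G_{i}$, we join any atom $y$ of $\mathbf{b}_{i}$ to $x_{i}$. By
\eqref{weight}, these edges have weights at most $m_{i}$, so
$m_{i}^{-q}|y-x_{i}|\leq\eta$. Thus $\mathbf{b}_{i}$ is supported in the closed
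interval $I_{i}$ with center $x_{i}$ and length $\ell_{i}=2\eta m_{i}^{q}$.
Letting $n\to\infty$, we get $\mu(I_{i})\geq m_{i}$ and
$\mu(\bigcup_{i}I_{i})=1$. The union is closed and contains every $2^{-j}$, so
some $I_{i}$ contains $0$. For this interval,
\begin{equation*}
\frac{\mu([0,\ell_{i}])^{q}}{\ell_{i}}\geq\frac{m_{i}^{q}}{\ell_{i}}
=\frac{1}{2\eta}.
\end{equation*}
But $\mu([0,\ell])^{q}/\ell$ is bounded for $\ell>0$: it is at most $1$ if
$\ell\geq1$, and at most $(2c)^{q}2^{j-qj^{2}}$ if $2^{-j}\leq\ell<2^{1-j}$ with
$j\geq1$. This is a contradiction when $\eta$ is small.
\end{example}

\end{document}
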